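# Sharp Panel Lengths for Inference on Extremal Quantiles of Correlated Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki and Wang construct fixed-$k$ confidence intervals for extremal quantiles of a random coefficient from a panel whose length $T$ is proportional to the number $n$ of units. We determine how far any procedure can reduce $T$, if the interval is to stay valid and keep the order of length $a_n$ attained with observed coefficients. Let there be $p$ regressors and put $m=T-p+1$. The coefficients may depend arbitrarily on the regressors, which obey the small-ball bounds of a normal design. The errors are conditionally sub-Gaussian with a known bound. Over distributions in an extreme value domain of attraction with $a_n\gtrsim A(\log n)$, for a regular function $A$, such an interval exists if and only if $n^{1/m}/\sqrt m=O(A(\log n))$. We also treat fixed $T$, a slope with tail index $\xi>0$, and errors whose conditional laws are dominated by one measure with tail $O(y^{-\kappa})$. With normal regressors, the exact condition is then $T-p+\min(\kappa,1)>1/\xi$. It is attained by discarding units with large residuals, and when it fails the tail index is not identified in that model.

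**Keywords:** extremal quantile, fixed $k$, lower bound, random coefficient, slow mover

## 1 Introduction

The tails of a distribution of heterogeneous effects describe the units that respond most strongly. Sasaki and Wang (2022, Corollary 1) estimate each unit's coefficients by least squares and apply the fixed-$k$ method of Müller and Wang (2017) to the $k$ largest estimates. This gives a confidence interval (CI) for the $1-h/n$ quantile of a coefficient. They assume $T/n\to\lambda\in(0,\infty)$ and that all $n$ estimation errors are small. For a negative tail index $\xi$ they also require $n^{-\xi}T^{-1/2}\to0$. Yet their simulations of this interval use only 10 or 20 periods. This paper asks how many periods are needed.

The answer depends on the *slow movers*, the units whose regressors vary little. With $p$ regressors and $m=T-p+1$, the largest of the $n$ standard errors in a normal design has order
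$$\sigma_n=n^{1/m}/\sqrt m .$$
If coefficients can depend on regressors, the slowest movers may be the units with the largest coefficients.

We obtain three results.

First, with conditionally sub-Gaussian errors, a valid CI of the noiseless order of length exists exactly when $\sigma_n$ is at most of the order of the spacing between extremal quantiles (Theorem 1). The statement is over a nonparametric class defined by a regular lower bound on that spacing. It covers all three domains of attraction, and necessity holds for every procedure. The critical $m$ is $1/\xi$ for Pareto spacing and about $2\log n/\log\log n$ for exponential spacing. It has order $\log n$ for normal spacing and order $n^{2|\xi|}$ for a power law at a finite endpoint. So $T\asymp n$ is far more than the first three cases need. For $\xi<0$, however, the condition of Sasaki and Wang can only be weakened from $o(1)$ to $O(1)$.

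Second, in the normal design the factor $n^{1/m}$ disappears when coefficients are independent of regressors (Corollary 1). It is therefore the exact cost of allowing correlation.

Third, for a slope with $\xi>0$ in the normal design, heavy-tailed errors cost at most one extra period, provided that their conditional laws have a common dominating measure with a polynomial tail (Theorem 2). Unmodified least squares can fail here at every fixed $T$. Screening on residuals repairs it at the smallest $T$ for which any procedure works.

The closest earlier work is Morozov (2023). His Theorem 3.1 gives conditions under which the maximum of given noisy estimates has the noiseless limit, whatever the dependence between noise and coefficients. These conditions are sharp for that statistic, but they do not restrict other procedures. They also force the upper $1/n$ quantile of the noise to be negligible. With normal regressors and errors, this requires $T\gg\log n$, $T\gg(\log n)^2$ and $T\gg n^{2|\xi|}\log n$ in the exponential, normal and bounded cases. We obtain shorter panels by using strict exogeneity, which he does not assume. For Pareto coefficients and light-tailed errors, sufficiency of $m>1/\xi$ already follows by bounding the largest error, and our contribution is the converse.

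Graham and Powell (2012) and Sasaki and Ura (2021) study slow movers in the estimation of average effects. Arellano and Bonhomme (2012) identify coefficient distributions under restrictions on the errors, and Jochmans and Weidner (2024) treat central quantiles. Our interval allows larger errors for units far from the top, an idea also behind the zoom correction of Zrnic and Fithian (2024). Tail perturbations are a standard source of lower bounds (Hall and Welsh, 1984; Drees, 2001). Combining perturbations at many scales into one unfavorable distribution is also a classical device (Györfi et al., 2002, Chapter 3).

Section 2 states the results and Section 3 concludes. The appendix contains the proofs.

**Notation.** Order statistics $b_{(1)}\ge b_{(2)}\ge\cdots$ are in descending order, with ties broken by index. The norm $\|\cdot\|$ is Euclidean and TV is total variation distance. Positive constants $c,C$ may change between lines and do not depend on $n$. The domain of attraction with tail index $\xi$ is $\mathcal D(G_\xi)$.

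## 2 Main result

Stack the $T=T_n\ge p$ observations of unit $i$ as
$$Y_i=x_i\beta_i+W_i\gamma_i+u_i,\qquad i=1,\dots,n .$$
The matrix $Z_i=(x_i,W_i)$ is $T\times p$ of full rank, with $p$ fixed. We observe $(Y_i,Z_i)$. Write $\theta_i=(\beta_i,\gamma_i)$, where the scalar $\beta_i$ is the coefficient of interest.

A data generating process (DGP) specifies, for each $n$, the law of the i.i.d. triples $(\theta_i,Z_i,u_i)$. The marginal distribution $F$ of $\beta_i$ does not change with $n$. Neither $\gamma_i$ nor the dependence between $\theta_i$ and $Z_i$ is restricted.

Fix $h>0$, $k\ge2$, $\alpha\in(0,1)$ and a compact set $\Xi$ of tail indices. With $\varphi(y)=F^{-1}(1-e^{-y})$, the target and its scale are
$$q_n=F^{-1}(1-h/n),\qquad a_n=\varphi(\log n+1)-\varphi(\log n).$$
If $F\in\mathcal D(G_\xi)$, then Theorems 1.1.6 and 2.1.1 of de Haan and Ferreira (2006) give
$$\left(\frac{\beta_{(j)}-q_n}{a_n}\right)_{j\le k}\xrightarrow{d}(V_j)_{j\le k},\qquad V_j=\frac{\Gamma_j^{-\xi}-h^{-\xi}}{e^{\xi}-1}.\tag{1}$$
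Here the $\Gamma_j$ are partial sums of independent standard exponentials, and $V_j=\log(h/\Gamma_j)$ if $\xi=0$.

A sequence of confidence sets $S_n$ is **valid** on a class if $\liminf_n\mathbb P(q_n\in S_n)\ge1-\alpha$ under each DGP in it. It is **tight** if $\operatorname{diam}(S_n)=O_p(a_n)$ under each DGP in it. Both requirements are pointwise, like the coverage statement of Sasaki and Wang. Our lower bounds therefore apply all the more to uniform inference.

### 2.1 Overview

The interval that attains the threshold has three steps. It uses the design constant $K$ of Condition 1.1 below.

**Step 1: unit-by-unit estimation.** Let $\tilde x_i$ be the residual from projecting $x_i$ on $W_i$. Put $s_i=1/\|\tilde x_i\|$ and $\hat\beta_i=s_i^2\tilde x_i^\top Y_i$.

**Step 2: a margin for estimation error.** With $\lambda=100K/\alpha^2$, define
$$r(j)=\sigma_n\sqrt{\min(1+\log j,\,m)},\qquad \hat J=\max\{j\in[k,n]:\hat\beta_{(k)}-\hat\beta_{(j)}\le2\lambda r(j)\},$$
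and set $D=\lambda r(\hat J)$. Thus $\hat J$ counts the units that compete for the top $k$ places.

**Step 3: the interval.** Choose $L$ such that $\mathbb P(|V_k|<L(V_1-V_k))\ge1-\alpha/2$ for all $\xi\in\Xi$. This is possible because $|V_k|/(V_1-V_k)$ is almost surely continuous in $\xi$. Report
$$\hat\beta_{(k)}\pm\left\{D+L\left(\hat\beta_{(1)}-\hat\beta_{(k)}+2D\right)\right\}.\tag{2}$$

### 2.2 Conditions and main theoretical results

**Condition 1.1.** The laws of $Z_i$ form a given sequence under which $s_i$ is continuously distributed and, for a constant $K$,

(i) $\mathbb P(s_i>y)\le\{K/(y\sqrt m)\}^m$ for all $y>0$;

(ii) $\mathbb P\{s_i\ge\pi^{-1/m}/(K\sqrt m)\}\ge\pi$ for all $\pi\in(0,1/2]$.

Sufficiency uses (i) and necessity uses (ii). By the *normal design* we mean an intercept and $p-1\ge1$ standard normal regressors, independent of one another and over time. It satisfies Condition 1.1 for every coefficient, including the intercept (Appendix A.2).

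**Condition 1.2.** $\mathbb E[\exp(v^\top u_i)\mid\theta_i,Z_i]\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^T$.

This is strict exogeneity with a known sub-Gaussian bound, normalized to one. It permits heteroskedasticity and serial dependence.

Next, fix a positive, continuously differentiable function $A$ on $[0,\infty)$. We require $\rho=A'/A$ to be eventually monotone, with limit $\xi_A\in\Xi$.

**Condition 1.3.** $F\in\mathcal D(G_\xi)$ for some $\xi\in\Xi$, and $\liminf_{y\to\infty}\{\varphi(y+1)-\varphi(y)\}/A(y)>0$.

The function $A$ says how closely the extremal quantiles may be packed. No density or second-order condition is imposed on $F$.

**Theorem 1.** *On the class of DGPs satisfying Conditions 1.1–1.3, a valid and tight sequence of confidence sets exists if and only if*
$$n^{1/m}/\sqrt m=O(A(\log n)).\tag{3}$$

*(a) If (3) holds, then (2) is valid and tight, and $\max_{j\le k}|\hat\beta_{(j)}-\beta_{(j)}|=O_p(\sigma_n)$. If $\sigma_n=o(A(\log n))$, then (1) holds with $\hat\beta_{(j)}$ in place of $\beta_{(j)}$.*

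*(b) Suppose that (3) fails. Consider the subclass in which $\xi=\xi_A$ and $u_i\sim N(0,I_T)$ is independent of $(\theta_i,Z_i)$. Every sequence that is tight on this subclass has $\liminf_n\mathbb P(q_n\in S_n)=0$ under some DGP in it.*

The coverage argument of Sasaki and Wang rests on the limit (1). When $\sigma_n=o(A(\log n))$, their interval can thus be used unchanged, without knowing $K$ or the scale of the errors. The margin $D$ is needed only to reach the boundary of (3).

**Examples.** Table 1 follows from
$$\log\frac{\sigma_n}{A(\log n)}=\frac{\log n}{m}-\frac{\log m}{2}-\log A(\log n),$$
which is decreasing in $m$. Each row concerns the nonparametric class defined by $A$, of which the named distribution is one member. The constants $\epsilon,c>0$ are arbitrary.

**Table 1: Panel length for valid and tight inference under Conditions 1.1–1.3**

| Member of the class | $A(y)$ for large $y$ | Possible if | Impossible if |
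|---|---|---|---|
| Pareto, $\xi>0$ | $e^{\xi y}$ | $m\ge1/\xi$ | $m<1/\xi$ |
| Standard lognormal | $y^{-1/2}e^{\sqrt{2y}}$ | $m\ge(1+\epsilon)\sqrt{(\log n)/2}$ | $m\le(1-\epsilon)\sqrt{(\log n)/2}$ |
| Weibull, shape $b<2$ | $y^{1/b-1}$ | $m\ge(1+\epsilon)\frac{2b}{2-b}\frac{\log n}{\log\log n}$ | $m\le(1-\epsilon)\frac{2b}{2-b}\frac{\log n}{\log\log n}$ |
| Normal | $y^{-1/2}$ | $m\ge c\log n$ | $m=o(\log n)$ |
| Beta$(1,-1/\xi)$, $\xi<0$ | $e^{\xi y}$ | $m\ge cn^{-2\xi}$ | $m=o(n^{-2\xi})$ |

For instance, the class with the spacing of the uniform distribution needs $T$ of order $n^2$.

In the proof of part (b), $\beta_i$ is an increasing function of $s_i$, and this function changes with $T$. The next result shows what is gained by excluding such dependence.

**Corollary 1.** *In the normal design, restrict the class of Theorem 1 by requiring $\theta_i$ to be independent of $Z_i$. A valid and tight sequence then exists if and only if $1/\sqrt m=O(A(\log n))$.*

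With exponential spacing, independence reduces the requirement from about $2\log n/\log\log n$ periods to $T=p$.

### 2.3 Extension to heavy-tailed errors

Now let $T$ and the law of $(\theta_i,Z_i,u_i)$ be fixed. Fix $\kappa>0$ and put
$$\nu=T-p+\min(\kappa,1).$$

**Condition 2.1.** Given $W_i$, the vector $x_i$ has a density bounded by $K(1+\|x\|)^{-p-1}$, for a constant $K$.

**Condition 2.2.** For some finite measure $H$ on $\mathbb R^T$ with $H(\|u\|>y)=O(y^{-\kappa})$, we have $\mathbb P(u_i\in\cdot\mid\theta_i,Z_i)\le H(\cdot)$ almost surely.

Condition 2.1 holds for slopes in the normal design, but not for the intercept. Condition 2.2 holds for any error vector with this tail bound that is independent of $(\theta_i,Z_i)$, whatever its serial dependence. The errors need not have a mean.

For example, take the normal design and independent multivariate $t_\kappa$ errors. The largest $\hat\beta_i$ is then at least of order $n^{1/\kappa}$. If $1/\kappa>\xi>0$, the least squares estimates violate (1) at every fixed $T$.

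The remedy is to retain unit $i$ only if its least squares residual vector has norm at most $M_n$. Here $M_n\to\infty$ and $M_n=n^{o(1)}$, for example $M_n=\log n$. This rule uses neither $\xi$ nor $\kappa$.

**Theorem 2.** *Let $\xi>0$.*

*(a) Suppose that $\nu>1/\xi$, Conditions 2.1–2.2 hold, and $F\in\mathcal D(G_\xi)$. Then the $k$ largest retained estimates satisfy (1). If $\xi\in\Xi$, the interval (2), computed from them with $D=0$, is valid and tight.*

*In (b) and (c), suppose that $\nu\le1/\xi$ and that $\beta_i$ is a slope in the normal design.*

*(b) Consider the DGPs with $F\in\mathcal D(G_\xi)$ and with $u_i$ independent of $(\theta_i,Z_i)$, where $u_i$ is standard normal if $\kappa\ge1$ and standard multivariate $t_\kappa$ if $\kappa<1$. Every sequence that is tight on this class has $\liminf_n\mathbb P(q_n\in S_n)=0$ under some DGP in it.*

*(c) Let $F_0$ be any distribution with $1-F_0(y)=o(y^{-1/\xi})$. There are two DGPs that satisfy Condition 2.2, have conditionally symmetric errors, and give the same law of $(Y_i,Z_i)$. In the first $F=F_0$, and in the second $1-F(y)\sim cy^{-1/\xi}$ for some $c>0$.*

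Take an intercept, one normal regressor, and a slope with $\xi=1/2$. Under Condition 2.2, four periods are necessary and sufficient, for every $\kappa>0$. With three periods, such a slope can be observationally equivalent to a normally distributed one.

## 3 Concluding remarks

Under Conditions 1.1–1.3, the fixed-$k$ interval of Sasaki and Wang works whenever $\sigma_n/A(\log n)\to0$. A widened interval works when this ratio is bounded, and no procedure is valid and tight otherwise. With heavy-tailed errors and fixed $T$, screening on residuals reaches the exact threshold for slopes in the normal design.

The results are asymptotic, and the constants in (2) are conservative. They concern the random coefficient application of Sasaki and Wang, not their nearest-neighbor theorem. The lower bounds in Theorems 1 and 2 use the freedom to choose $\gamma_i$, so restrictions on the other coefficients could lower the thresholds. We have not determined the threshold for heavy-tailed errors when $\xi\le0$.

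## A Appendix

### A.1 Proofs

Write $z=\log n$ and $e_i=\hat\beta_i-\beta_i=s_i^2\tilde x_i^\top u_i$. Let $R_i$ be the rank of $\beta_i$, so that $\beta_i=\beta_{(R_i)}$. Since $\rho$ is bounded, $A(z+y)\asymp A(z)$ uniformly for $y$ in bounded sets. We begin with three lemmas.

**Lemma 1.** *Let $\mathcal E_\lambda=\{|e_i|\le\lambda r(R_i)\text{ for all }i\}$. Under Conditions 1.1(i) and 1.2, $\mathbb P(\mathcal E_{Kt^2})\ge1-5/t$ for all $t\ge2$.*

**Proof of Lemma 1.** First, Condition 1.1(i) gives $\mathbb P(\max_is_i>Kt\sigma_n)\le t^{-m}\le1/t$.

Second, given all the $(\theta_i,Z_i)$, the probability of $|e_i|>ys_i$ is at most $2e^{-y^2/2}$. Hence
$$\mathbb P\left(|e_i|>ts_i\sqrt{1+\log R_i}\text{ for some }i\right)\le2e^{-t^2/2}\sum_{j\ge1}j^{-2}\le2/t .$$

Third, let $E$ be an independent standard exponential variable. Using $\Gamma(1+m/2)\le m^{m/2}$,
$$\mathbb P(|e_i|>y)\le2\,\mathbb Ee^{-y^2/(2s_i^2)}=2\,\mathbb P(s_i\sqrt{2E}>y)\le2\left(\frac{\sqrt2K}{y\sqrt m}\right)^m\Gamma(1+m/2)\le2\left(\frac{\sqrt2K}{y}\right)^m .$$
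So $\max_i|e_i|$ exceeds $Kt^2n^{1/m}=Kt^2\sigma_n\sqrt m$ with probability at most $2\sqrt2/t^2\le2/t$. Outside these three events, $\mathcal E_{Kt^2}$ holds. ∎

**Lemma 2.** *Suppose that (3) and Condition 1.3 hold, and fix $B,C_0>0$. There is a constant $C_1$ such that, for all large $n$, every $w\in[0,z]$ with*
$$\varphi(z-B)-\varphi(z+B-w)\le C_0\sigma_n\sqrt{\min(1+w,m)}\tag{4}$$
*satisfies $\min(1+w,m)\le C_1$.*

**Proof of Lemma 2.** Otherwise (4) holds along a subsequence on which $w\to\infty$ and $m\to\infty$. Summing unit increments of $\varphi$, the left side of (4) is eventually at least
$$c\sum_{l=1}^{\lfloor w/3\rfloor}A(z-B-l),\tag{5}$$
and all the arguments lie in $[z/2,z]$. Let $\bar\rho=\max(0,\sup_{[z/2,z]}\rho)$, which is bounded. Since $A(z-B-l)\ge A(z)e^{-(B+l)\bar\rho}$, we obtain
$$A(z)\min(w,1/\bar\rho)\le C\sigma_n\sqrt{\min(w,m)},$$
where $1/0=\infty$. Because $\sigma_n\le CA(z)$ and $w\to\infty$, the minimum on the left is eventually $1/\bar\rho$. Thus $\bar\rho>0$, and
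$$1/\bar\rho\le C\sqrt m,\qquad A(z)/\bar\rho\le Ce^{z/m}.\tag{6}$$
The first inequality gives $z/m\le Cz\bar\rho/\sqrt m\le z\bar\rho/8$ eventually.

As $\bar\rho>0$ along the subsequence, $\rho$ is positive and monotone on some $[y_0,\infty)$. If it is nonincreasing there, then $\log A(z)\ge\log A(y_0)+(z/2-y_0)\bar\rho$. If it is nondecreasing, then $\bar\rho\to\xi_A>0$ and $\log A(z)\sim\xi_Az$. In both cases $A(z)\ge ce^{z\bar\rho/4}$.

The second inequality in (6) now gives $C\ge e^{z\bar\rho/8}/\bar\rho\ge z/8$, a contradiction. ∎

The lower bounds share one construction. Let $\Psi$ be the set of continuously differentiable $\psi:[0,\infty)\to[0,\infty)$ with $\psi'(y)\to0$. Define
$$\varphi_\psi(y)=\int_0^yA(t)e^{\psi(t)}\,dt,$$
and let $F_\psi$ be the law of $\varphi_\psi(E)$ for a standard exponential $E$. Since $\varphi_\psi''/\varphi_\psi'\to\xi_A$,
$$\frac{\varphi_\psi(y+w)-\varphi_\psi(y)}{\varphi_\psi'(y)}\to\int_0^we^{\xi_At}\,dt\quad\text{for every }w .$$
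This characterizes $F_\psi\in\mathcal D(G_{\xi_A})$ (de Haan and Ferreira, 2006, Theorem 1.1.6). As $\varphi_\psi'\ge A$, Condition 1.3 holds.

In each application, $\beta_i=\varphi_\psi(E_i)$ with $E_i$ standard exponential. The data of unit $i$ are a function of $\beta_i$ and some other variables. Neither this function nor the joint law of $E_i$ and those variables depends on $\psi$. Let $P_n^\psi$ be the law of the sample.

**Lemma 3.** *Suppose there is an infinite set $\mathcal N$ of sample sizes with the following property. For every compactly supported $\psi\in\Psi$ and every compactly supported, continuously differentiable $g:\mathbb R\to[0,\infty)$,*
$$\sup_{\tau\in[0,1]}\mathrm{TV}\left(P_n^\psi,\,P_n^{\psi+\tau g(\cdot-\log n)}\right)\to0\quad\text{along }\mathcal N.\tag{7}$$
*If $S_n$ is tight under every $\psi\in\Psi$, then $\liminf_nP_n^\psi(q_n\in S_n)=0$ for some $\psi\in\Psi$.*

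**Proof of Lemma 3.** Start from $\psi_0=0$, $n_0=1$ and $w_0=0$. Suppose that $\psi_{j-1}$ vanishes beyond $\log n_{j-1}+w_{j-1}$. Under $\psi_{j-1}$ we have $a_n\asymp A(z)$. Tightness therefore gives $L_j>0$ such that, for all large $n$,
$$P_n^{\psi_{j-1}}\{\operatorname{diam}(S_n)>L_jA(z)\}\le1/j.\tag{8}$$

Choose $w_j>|\log h|+1$ and $g_j\ge0$, supported in $[-w_j,w_j]$ with $|g_j'|\le1/j$, such that for all large $n$
$$\int_{-w_j}^{-\log h}A(z+y)\left(e^{g_j(y)}-1\right)dy\ge2jL_jA(z).\tag{9}$$
To do so, make $g_j$ large enough on $[-\log h-1,-\log h]$, and then take $w_j$ large enough to respect the bound on the slope.

Pick $n=n_j\in\mathcal N$ so large that (8) and (9) hold, the supremum in (7) for $(\psi_{j-1},g_j)$ is at most $1/j$, and
$$\log n_j-w_j>\log n_{j-1}+w_{j-1}+\log j.\tag{10}$$
Adding $\tau g_j(\cdot-z)$ to $\psi_{j-1}$ raises $q_n$ continuously in $\tau$. At $\tau=1$ the increase is the left side of (9). So there are $\tau_1,\dots,\tau_j$ whose targets are at least $2L_jA(z)$ apart.

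A set of diameter at most $L_jA(z)$ contains at most one of these targets. By (8), one of them, say the $l$-th, is covered with probability at most $2/j$ under $\psi_{j-1}$. Set $\psi_j=\psi_{j-1}+\tau_lg_j(\cdot-\log n_j)$. Coverage at $n_j$ under $\psi_j$ is then at most $3/j$.

By (10), the added functions have disjoint supports that tend to infinity. Hence $\psi=\lim_j\psi_j$ belongs to $\Psi$. The functions $\varphi_\psi$ and $\varphi_{\psi_j}$ agree up to $\log n_{j+1}-w_{j+1}$, so they have the same target at $n_j$. The probability that some $E_i$, $i\le n_j$, exceeds that point is at most $1/j$, again by (10). Coverage at $n_j$ under $\psi$ is therefore at most $4/j$. ∎

**Proof of Theorem 1.** Steps 1 and 2 prove (a), and Step 3 proves (b).

*Step 1: coverage.* Work on $\mathcal E_\lambda$. Let $R\ge k$ be the largest true rank among the $k$ units with the largest estimates. Then $\beta_{(R)}\ge\hat\beta_{(k)}-\lambda r(R)$. Each of the $R$ units of true rank at most $R$ has an estimate of at least $\beta_{(R)}-\lambda r(R)$. Hence $\hat\beta_{(R)}\ge\hat\beta_{(k)}-2\lambda r(R)$, so $R\le\hat J$.

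These $R$ units include the top $k$ by true value and the top $k$ by estimate. Their errors are all at most $D$ in absolute value. Therefore
$$\max_{j\le k}|\hat\beta_{(j)}-\beta_{(j)}|\le D\quad\text{on }\mathcal E_\lambda.\tag{11}$$
If also $|q_n-\beta_{(k)}|<L(\beta_{(1)}-\beta_{(k)})$, then (2) contains $q_n$. Validity follows from (1) and Lemma 1 with $t=10/\alpha$.

*Step 2: length.* Fix $\lambda'\ge\lambda$ and work on $\mathcal E_{\lambda'}$. One of the $\hat J$ units with the largest estimates has true rank $R'\ge\hat J$. Then
$$\beta_{(R')}+\lambda'r(R')\ge\hat\beta_{(\hat J)}\ge\hat\beta_{(k)}-2\lambda r(\hat J)\ge\beta_{(k)}-\lambda'r(k)-2\lambda r(\hat J),$$
so $\beta_{(k)}-\beta_{(R')}\le4\lambda'r(R')$.

Represent $\beta_{(j)}=\varphi(-\log U_j)$, where $U_1\le\dots\le U_n$ are ordered uniform variables, and take $B\ge2$. Markov's inequality gives $\mathbb P(U_k>e^B/n)\le ke^{-B}$. A union bound gives
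$$\mathbb P(U_j<e^{-B}j/n\text{ for some }j)\le\sum_j\binom nj\left(\frac{e^{-B}j}{n}\right)^j\le\sum_{j\ge1}e^{(1-B)j}\le2e^{1-B}.$$
Outside these two events, (4) holds with $w=\log R'$ and $C_0=4\lambda'$. Lemma 2 then yields $D\le\lambda r(R')\le\lambda\sqrt{C_1}\,\sigma_n$.

The excluded probability is arbitrarily small when $\lambda'$ and $B$ are large. Thus $D=O_p(\sigma_n)$. Since $\sigma_n=O(A(z))=O(a_n)$, tightness follows from (1) and (11), the latter applied for arbitrarily large $\lambda$. Indeed, both (11) and $D=O_p(\sigma_n)$ hold for every fixed $\lambda$, so Lemma 1 gives $\max_{j\le k}|\hat\beta_{(j)}-\beta_{(j)}|=O_p(\sigma_n)$. This also proves the last claim of (a).

*Step 3: impossibility.* Choose $\mathcal N$ along which $A(z)/\sigma_n\to0$. Let $\bar G_n(y)=\mathbb P(s_i\ge y)$ and $E_i=-\log\bar G_n(s_i)$, which is standard exponential. Set
$$\beta_i=\varphi_\psi(E_i),\qquad\gamma_i=-\beta_i(W_i^\top W_i)^{-1}W_i^\top x_i,$$
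and draw $u_i\sim N(0,I_T)$ independently. Then $Y_i=\tilde x_i\beta_i+u_i$.

Take $\psi$ and $g$ as in (7), with $g$ supported in $[-w,w]$. The two quantile functions agree on $[0,z-w]$. For large $n$ they differ everywhere by at most $CA(z)$, uniformly in $\tau$.

If $E_i>z-w$, then $\bar G_n(s_i)<e^w/n$. Condition 1.1(ii) with $\pi=e^w/n$ then gives $s_i\ge e^{-w}\sigma_n/K$. The Kullback–Leibler divergence between the two sample laws is therefore at most
$$\frac n2\,\mathbb E\left[\frac{C^2A(z)^2}{s_i^2}\mathbf 1\{E_i>z-w\}\right]\le\frac{C^2K^2e^{3w}}2\,\frac{A(z)^2}{\sigma_n^2}.$$
This tends to zero along $\mathcal N$. Pinsker's inequality gives (7), and Lemma 3 applies. ∎

**Proof of Corollary 1.** For necessity, draw $E_i$, $Z_i$ and $u_i\sim N(0,I_T)$ independently, and set $\gamma_i=0$. Since $\mathbb E\|x_i\|^2=T\le pm$, the divergence in Step 3 is now at most $CmA(z)^2$. If the stated condition fails, this vanishes along a subsequence, and Lemma 3 applies.

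For sufficiency, keep the $n'=\lfloor n/2\rfloor$ units with the smallest $s_i$. Their coefficients are i.i.d. from $F$. The target has level $1-(h/2+o(1))/n'$, so we use the constant $L$ for $h/2$. Since $\mathbb P(s_i>4K/\sqrt m)\le1/4$, all kept units have $s_i\le4K/\sqrt m$ with probability tending to one.

Redefine $r(j)=\sqrt{(1+\log j)/m}$. The second bound in the proof of Lemma 1 gives $\mathbb P(\mathcal E_{4Kt})\ge1-2/t-o(1)$ for the kept units. Steps 1 and 2 now apply, with $z=\log n'$ and with $C_0\sqrt{(1+w)/m}$ on the right side of (4).

It remains to show that this inequality bounds $w$. The function $A$ is eventually monotone, because $\rho$ eventually has one sign. For large $w$, (5) is at least $cwA(z)$ if $A$ is nonincreasing, and at least $cw$ otherwise. In both cases it is at least $cw/\sqrt m$. Hence $w$ is bounded, and $D=O_p(m^{-1/2})=O_p(a_n)$. ∎

**Proof of Theorem 2.** Drop the index $i$ where possible. Let $\Pi_0$, of size $T\times(p-1)$, and $\Pi$, of size $T\times m$, be orthonormal bases of the column space of $W$ and of its orthogonal complement. Choose them as measurable functions of $W$. Put $v=\Pi^\top x$, so that $\tilde x=\Pi v$. The least squares residual has norm $\|\Pi^\top u-ev\|$.

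*Part (a).* Take $M\ge1$ and $y\ge2$. Suppose that $|e|>y$ and the residual norm is at most $M$. Dividing by $|e|$ shows that $v$ lies within $M/y$ of the segment joining $\pm\Pi^\top u/y$. Hence $v$ lies in a cylinder of radius $M/y$ and half-length $(\|u\|+M)/y$, determined by $W$ and $u$.

Integrating out $p-1$ coordinates in Condition 2.1 bounds the density of $v$ given $W$ by $C(1+\|v\|)^{-2}$. For any fixed $u$, the cylinder therefore has conditional probability at most
$$C(M/y)^{m-1}\min\{1,(\|u\|+M)/y\}.$$
By Condition 2.2, the law of $(Z,u)$ is at most the product of the law of $Z$ and $H$. Moreover,
$$\int\min(1,\|u\|/y)\,dH=\frac1y\int_0^yH(\|u\|>t)\,dt\le Cy^{-\min(\kappa,1)}\log y .$$
Combining these bounds,
$$\mathbb P(|e|>y,\ \text{residual norm}\le M)\le CM^my^{-\nu}\log y.\tag{12}$$

Choose $\xi'\in(1/\nu,\xi)$. By (12) and a union bound, all retained units have $|e_i|\le n^{\xi'}$ with probability tending to one. Regular variation gives $a_n=n^{\xi+o(1)}$, so $n^{\xi'}=o(a_n)$.

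A residual norm is at most $\|u_i\|$. Given all the $(\theta_i,Z_i)$, the probability of discarding one of the true top $k$ units is thus at most $kH(\|u\|>M_n)\to0$. So the $k$ largest retained estimates equal $\beta_{(j)}+o_p(a_n)$, $j\le k$. This proves (a).

In the remaining parts $v\sim N(0,I_m)$. Let $f(u)\propto(1+\|u\|^2/\kappa)^{-(T+\kappa)/2}$ be the multivariate $t_\kappa$ density.

*Part (b).* Take $A(y)=e^{\xi y}/(1+y)$ and $\Xi=\{\xi\}$, and put $a=A(z)$. Then $a^\nu=o(n)$. If $\kappa\ge1$, then $\nu=m$ and (3) fails. Step 3 of the proof of Theorem 1 gives the result, and its DGPs do not depend on $n$ because $T$ is fixed.

Let $\kappa<1$. Draw $E$, $Z$, $u\sim f$ and $\eta$ independently, with $\eta$ uniform on the unit ball of $\mathbb R^{p-1}$. Set $\beta=\varphi_\psi(E)$ and define $\gamma$ by $W\gamma=\beta(\Pi_0\eta-x+\tilde x)$. Then
$$Y=\beta(\Pi v+\Pi_0\eta)+u .$$

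To verify (7), fix $\psi$ and $g$, with $g$ supported in $[-w,w]$, and put $\pi=e^w/n$. Under the perturbation with parameter $\tau$, the law of $(Y,Z)$ is $(1-\pi)Q_0+\pi Q_1$. Here $Q_0$ conditions on $E\le z-w$ and does not depend on $\tau$, while $Q_1$ conditions on $E>z-w$.

Fix $\epsilon\in(0,1/2)$. For a large constant $B$, the event
$$\mathcal G=\{z-w<E\le z+B,\ \|u\|\le B,\ 1/B\le\|v\|\le B\}$$
has probability at least $1-\epsilon$ given $E>z-w$. Let $Q_1'$ be the law of $(Y,Z)$ given $\mathcal G$. The constants below do not depend on $\tau$.

Given $\mathcal G$, we have $\beta\asymp a$, and the density of $\beta$ is at most $C/a$. Given also $\beta$ and $Z$, the density of $Y$ at $y$ is at most
$$Ca^{-(p-1)}\,\mathbf 1\{\|\Pi^\top y-\beta v\|\le B\}.$$
The indicator confines $\beta$ to an interval of length at most $2B^2$. So the density of $Y$ given $Z$ and $\mathcal G$ is at most $Ca^{-p}$, and it vanishes unless $\|y\|\le Ca$.

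Under $Q_0$, consider only the contribution of $E\le1$, where $\beta$ is bounded. For $\|v\|\le B$ and $\|y\|\le Ca$, it shows that the density of $Y$ given $Z$ is at least $cf(y)\ge ca^{-T-\kappa}$. Conditioning on $\mathcal G$ multiplies the law of $Z$ by at most two. Hence $Q_1'\le Ca^\nu Q_0$.

The $\chi^2$ divergence of $(1-\pi)Q_0+\pi Q_1'$ from $Q_0$ is therefore at most $C\pi^2a^\nu=o(1/n)$. Replacing $Q_1'$ by $Q_1$ changes the sample law by at most $n\pi\epsilon=e^w\epsilon$ in total variation. Since $\epsilon$ is arbitrary, the distance between the sample law and $Q_0^{\otimes n}$ tends to zero, uniformly in $\tau$. This gives (7), and Lemma 3 applies.

*Part (c).* In the first DGP, draw $\beta^0\sim F_0$, $Z$ and $u\sim f$ independently, and set $\theta=(\beta^0,0)$. The second DGP moves part of this error into the coefficients.

For $|\delta|\ge1$, put $\ell=1$ if $\kappa\le1$ and $\ell=1/|\delta|$ if $\kappa>1$. For a small $c_0>0$, define
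$$\omega_Z(\delta)=c_0|\delta|^{-1-1/\xi}\,\ell^{-m}\,\mathbf 1\{|\delta|\ge1,\ \ell\le\|v\|\le2\ell\}.$$
Let $\eta$ and $\varepsilon$ be independent and uniform on the unit balls of $\mathbb R^{p-1}$ and $\mathbb R^T$. Put
$$\zeta=\delta\,\Pi v+|\delta|\ell\,\Pi_0\eta+\varepsilon .$$
Given $(\delta,Z)$, the density of $\zeta$ satisfies
$$f_{\delta,Z}(y)\le C(|\delta|\ell)^{-(p-1)}\,\mathbf 1\{\|\Pi^\top y-\delta v\|\le1,\ \|y\|\le4|\delta|\ell\}.$$
Define $\mu_Z(y)=\int\omega_Z(\delta)f_{\delta,Z}(y)\,d\delta$. We claim that $\mu_Z\le f/2$ for all $Z$ when $c_0$ is small.

If $\kappa\le1$, the integral runs over a set of length at most 2, on which $|\delta|\ge\max(1,\|y\|/4)$. Hence $\mu_Z(y)\le Cc_0(1+\|y\|)^{-p-1/\xi}$. The claim follows from $p+1/\xi\ge T+\kappa$.

If $\kappa>1$, then $\mu_Z$ vanishes outside $\|y\|\le4$. Since $1/\xi\ge m$, it is at most $Cc_0\int_{1/\|v\|}^{2/\|v\|}d\delta/\delta=Cc_0\log2$. The claim follows again. In both cases $\int\omega_Z=\int\mu_Z\le1/2$.

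Given $Z$, let $\delta$ have density $\omega_Z$ on $|\delta|\ge1$, with the remaining mass at zero. Draw $\beta^0\sim F_0$ independently of everything else and set $\beta=\beta^0+\delta$.

- If $\delta\ne0$, set $u=\varepsilon$ and $W\gamma=|\delta|\ell\,\Pi_0\eta-\delta(x-\tilde x)$. Then $Y=x\beta^0+\zeta$.
- If $\delta=0$, set $\gamma=0$ and draw $u$ from the density $(f-\mu_Z)/(1-\int\mu_Z)$, which is at most $2f$.

Given $(\beta^0,Z)$, the vector $Y-x\beta^0$ has density $\mu_Z+(f-\mu_Z)=f$. So the two DGPs give the same law of $(Y,Z)$. The conditional law of $u$ given $(\theta,Z)$ is a mixture of the two error laws above. Both are symmetric and have densities at most $Cf$, so Condition 2.2 holds.

Finally, $\ell^{-m}\mathbb P(\ell\le\|v\|\le2\ell)$ has a positive limit as $\delta\to\infty$. Hence $\mathbb P(\delta>y)\sim cy^{-1/\xi}$. For every $\epsilon\in(0,1)$,
$$\mathbb P(\delta>(1+\epsilon)y)\,\mathbb P(\beta^0>-\epsilon y)\le\mathbb P(\beta>y)\le\mathbb P(\delta>(1-\epsilon)y)+\mathbb P(\beta^0>\epsilon y).$$
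Letting $y\to\infty$ and then $\epsilon\to0$ gives $\mathbb P(\beta>y)\sim cy^{-1/\xi}$. ∎

### A.2 Condition 1.1 in the normal design

For a slope, $1/s_i$ has the $\chi_m$ distribution. Bound the normal density on a ball and use $(m/2e)^{m/2}\le\Gamma(1+m/2)\le m^{m/2}$. This gives
$$\left(\epsilon/\sqrt{2e}\right)^m\le\mathbb P(\chi_m\le\epsilon\sqrt m)\le\left(\epsilon\sqrt e\right)^m,$$
where the upper bound holds for all $\epsilon>0$ and the lower bound for $\epsilon\le1$. The upper bound gives (i) with $K=4$. The lower bound gives (ii) with $K=4$ when $\sqrt{2e}\,\pi^{1/m}\le1$. Otherwise $4\pi^{1/m}>\sqrt2$, and (ii) follows from $\mathbb P(\chi_m^2\le2m)\ge1/2$.

For the intercept, $\tilde x_i$ is the projection of the vector of ones on a uniformly distributed $m$-dimensional subspace. So $s_i^{-2}/T$ has the Beta$(m/2,(p-1)/2)$ distribution. For $\epsilon\le1/2$, integrating its density gives
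$$\mathbb P(s_i^{-2}/T\le\epsilon^2)\asymp m^{(p-3)/2}\epsilon^m,$$
with constants that depend only on $p$. This probability therefore lies between $(c\epsilon)^m$ and $(C\epsilon)^m$ for all $\epsilon\le1$, and it equals one for $\epsilon\ge1$. Since $m\le T\le pm$, both (i) and (ii) follow.
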